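\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Bounds for the Time Scales Preserved by\\
Transition Manifolds and Their Kernel Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

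\begin{abstract}
We determine how accurately reaction coordinates based on transition manifolds reproduce the slow time scales of a reversible continuous-time Markov process. Suppose that the transition densities at lag time $\tau$ lie within $\eps\le 1/2$ of a manifold in $L^2_{1/\rho}$, and reduce the system by the nearest-point projection. For a time scale $T\tau$ with $T\ge2$, we show that the worst-case relative error is of order $\min\{\eps^2T,\eps/\log T\}$, with absolute constants. Earlier estimates give only the first term, which deteriorates as the system becomes more metastable. The true error tends to zero, and an explicit double-well diffusion shows that it can do so only logarithmically. If closeness is measured in $L^1$, with tolerance $\delta\le1/2$, the sharp order is $\delta/\log(1/\delta)$ for every $T\ge2$. If the projection is carried out after a kernel embedding of distortion $\mathscr D\le 1/(2\eps)$, then $\eps$ is replaced by $\mathscr D\eps$, and for large $T$ this loss is attained up to constants by a characteristic kernel.
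\end{abstract}

\section{Introduction}

Reduced models of molecular and other metastable systems are built in order to predict rare events. A folding or binding time may exceed the length of an affordable simulation by many orders of magnitude, and a low-dimensional reaction coordinate (RC) is useful to the extent that such times survive the projection onto it.

The transition manifold approach of Bittracher et al.~\cite{BKK18} provides a criterion for good RCs that involves short simulations only. It asks that the transition densities $p^\tau_x$ at an intermediate lag time $\tau$ lie within a distance $\eps$ of a low-dimensional manifold $\M$. Distances are taken in $L^2_{1/\rho}$, where $\rho$ is the invariant density, and the RC of a state $x$ is the point of $\M$ nearest to $p_x^\tau$. Bittracher, Klus, Hamzi, Koltai and Sch\"utte~\cite{BKH21} learn $\M$ through an embedding into a reproducing kernel Hilbert space. They bound the distortion of the embedding and propose to read it as a condition number of the coarse graining. Preservation of the dominant time scales is the purpose of the construction, and it is also how the approach is described in the recent discussion~\cite{Round26}.

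The existing guarantees, however, are additive. The RC parametrizes the dominant eigenfunctions of the transfer operator up to $O(\eps)$~\cite[Theorem~2.6]{BKH21}. This gives an eigenvalue error $O(\eps)$ by~\cite[Corollary~3.6]{BKK18}, and $O(\eps^2)$ by Rayleigh--Ritz estimates~\cite{KA10,DSS12}. A time scale $T\tau$ corresponds to the eigenvalue $e^{-1/T}$, so the resulting bound for its \emph{relative} error is $O(\eps^2T)$. This is informative only if $\eps\ll T^{-1/2}$. For a system obeying an Arrhenius law, $\eps$ would have to be exponentially small in the barrier height.

Related work does not remove this restriction. The estimates of~\cite{ZHS16,ZS24} express the error through the quality of approximation of the eigenfunctions, which is the quantity that remains to be bounded. The same holds for the analysis of the lag-time dependence of rate estimates in~\cite{PCN14}. The extensions of the framework in~\cite{BS20,BMKS23} weaken the criterion to an average, the bounds for almost lumpable chains in~\cite{MS24} concern distributions, and the theory of effective dynamics in~\cite{LL10} assumes a functional inequality on the level sets of the RC.

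This article determines what closeness to a transition manifold implies for the time scales, by proving upper bounds and constructing systems that attain them. Throughout, the process is reversible, runs in continuous time and has discrete spectrum, and $T\ge2$. Our contributions are the following.
\begin{enumerate}
\item For $\eps\le1/2$, the worst-case relative error is of order
\[
\min\{\eps^2T,\ \eps/\log T\}
\]
(Theorems~\ref{thm:L2} and~\ref{thm:well}). The constants do not depend on the dimensions, on the number of metastable states or on any spectral gap. On a branching pathway, every connected one-dimensional transition manifold with tolerance $\eps$ incurs this error (Theorem~\ref{thm:tripod}).
\item If the densities are only $\delta$-close to $\M$ in $L^1$, with $\delta\le1/2$, the worst-case error is of order $\delta/\log(1/\delta)$ for every $T$ (Theorems~\ref{thm:L1} and~\ref{thm:three}). Thus the weighted norm, which accounts for a large part of the distortion analysis in~\cite{BKH21}, is not needed to make the error small. It is what makes the error vanish as $T\to\infty$.
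\item If the nearest point is taken after a kernel embedding of distortion $\mathscr D\le1/(2\eps)$, the first bound holds with $\mathscr D\eps$ in place of $\eps$ (Corollary~\ref{cor:kernel}). For large $T$, a suitable characteristic kernel attains it up to constants (Theorem~\ref{thm:kernel}).
\end{enumerate}
These results concern the exact nearest-point RC and the effective transfer operator at the lag time $\tau$. Sampling errors are not considered.

Section~\ref{sec:setting} defines transition manifolds and the error measure. The upper bounds are derived in Section~\ref{sec:upper} and the matching examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} discusses open questions, and the auxiliary lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Time scales of reaction coordinates}\label{sec:setting}

Let $\{X_t\}_{t\ge0}$ be a reversible ergodic Markov process on a compact set $\X\subset\R^n$, with positive invariant density $\rho$ and transition densities $p^t_x$. Densities refer to a fixed measure $dx$, for example Lebesgue measure, length on a graph, or counting measure on a finite set. We also write $\rho$ for the invariant measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2_\rho$, and $\|\cdot\|_1$ to $L^1_\rho$. For differences of densities we use
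\[
\|p\|_{L^1}=\int|p|\,dx\ \le\ \|p\|_{L^2_{1/\rho}}=\|p/\rho\|.
\]
The operators $\mathcal K^tu(x)=\int u(y)p^t_x(y)\,dy$ are assumed to form a strongly continuous semigroup $\mathcal K^t=e^{-tA}$ on $L^2_\rho$ that is compact for $t>0$. They are self-adjoint, and multiplication by $\rho$ turns them into the Perron--Frobenius operators of~\cite{BKH21}. We fix $\tau>0$ and put $P=\mathcal K^\tau$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Transition manifolds in two norms}

\begin{definition}[cf.~{\cite[Definition~2.3]{BKH21}}]\label{def:tm}
Let $\widetilde\M=\{p^\tau_x\mid x\in\X\}$. A compact $r$-dimensional topological manifold $\M\subset\widetilde\M\subset L^2_{1/\rho}$, possibly with boundary, is a \emph{transition manifold with tolerance $\eps$} if
\[
\min_{p\in\M}\|p-p^\tau_x\|_{L^2_{1/\rho}}\le\eps\qquad\text{for all }x\in\X .
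\]
The \emph{associated RC} $\xi_\M$ maps $x$ to a measurably chosen minimizer. Replacing $L^2_{1/\rho}$ by $L^1$ throughout defines \emph{$L^1$ transition manifolds} and their RCs.
\end{definition}

Only the level sets of an RC matter below, so we do not compose $\xi_\M$ with a parametrization of $\M$. For $r=0$ the manifold is a finite set and $\xi_\M$ defines a Markov state model. Our upper bounds hold for every measurable RC $\xi$ that satisfies one of the conditions
\begin{align}
\xi(x)=\xi(x')\quad&\Longrightarrow\quad\|p^\tau_x-p^\tau_{x'}\|_{L^2_{1/\rho}}\le2\eps,\tag{R2}\label{R2}\\
\xi(x)=\xi(x')\quad&\Longrightarrow\quad\|p^\tau_x-p^\tau_{x'}\|_{L^1}\le2\delta.\tag{R1}\label{R1}
\end{align}
The RC of a transition manifold with tolerance $\eps$ satisfies~\eqref{R2}, and that of an $L^1$ transition manifold with tolerance $\delta$ satisfies~\eqref{R1}. Moreover, \eqref{R2} implies~\eqref{R1} with $\delta=\eps$.

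\subsection{A relative measure of quality}

Let $1=\theta_0>\theta_1\ge\theta_2\ge\dots$ be the eigenvalues of $P$, with orthonormal eigenfunctions $\varphi_i$. Let $\Pi$ be the conditional expectation given $\xi$ under $\rho$, and $\Pi^\perp=I-\Pi$. The effective transfer operator of~\cite{BKK18,BKH21} is $\Pi P\Pi$. Its eigenvalues $\hat\theta_0\ge\hat\theta_1\ge\dots$, continued by zeros if necessary, satisfy $0\le\hat\theta_i\le\theta_i$.

\begin{definition}
For $i\ge1$, the implied time scales of the full and the reduced system are $t_i=-\tau/\log\theta_i$ and $\hat t_i=-\tau/\log\hat\theta_i$, with $\hat t_i=0$ if $\hat\theta_i=0$. The \emph{time scale separation} and the \emph{relative error} are
\[
T_i=t_i/\tau,\qquad \err_i(\xi)=1-\hat t_i/t_i\in[0,1].
\]
\end{definition}

The following standard estimate (see~\cite{KA10,DSS12} for bounds of this type) relates the error to projections of eigenfunctions. Let $E_i=\operatorname{span}\{\varphi_0,\dots,\varphi_i\}$.

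\begin{lemma}\label{lem:ritz}
If $T_i\ge2$, then
\[
\tfrac12\min\big\{1,\ T_i(\theta_i-\theta_{i+1})\|\Pi^\perp\varphi_i\|^2\big\}\ \le\ \err_i(\xi)\ \le\ T_i\max_{f\in E_i,\,\|f\|=1}\|\Pi^\perp f\|^2 ,
\]
where $\theta_{i+1}=0$ if $\theta_i$ is the last eigenvalue.
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

To work with $\Pi^\perp$, let $m$ be the joint law of two points with distribution $\rho$ that have the same value of $\xi$ and are conditionally independent given this value. Write $\|\cdot\|_m$ for the norm of $L^2(m)$ and $\partial u(x,x')=u(x)-u(x')$. Then
\begin{equation}\label{eq:pair}
\|\partial u\|_m^2=2\|\Pi^\perp u\|^2\le2\|u\|^2 .
\end{equation}
With $\osc u=\sup u-\inf u$, we have, $m$-almost everywhere,
\begin{equation}\label{eq:dual}
|\partial Pu|\le2\eps\|u\|\quad\text{under \eqref{R2}},\qquad
|\partial Pu|\le\delta\osc u\quad\text{under \eqref{R1}}.
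\end{equation}
If $T_i\ge2$, every unit vector $f\in E_i$ equals $Pu$ for some $u\in E_i$ with $\|u\|\le e^{1/T_i}\le2$. Under~\eqref{R2} this gives
\begin{equation}\label{eq:old}
|\partial f|\le4\eps,\qquad\text{and hence}\qquad\err_i(\xi)\le8\eps^2T_i .
\end{equation}
This is the previously available bound described in the introduction.

\section{Upper bounds for the relative error}\label{sec:upper}

In this section we choose the unit of time so that $\tau=1$. We fix $i$ with $T_i\ge2$ and a unit vector $f\in E_i$, and put $\gamma=1/T_i$. By Lemma~\ref{lem:ritz}, we have to show that $\|\partial f\|_m^2$ is small compared with $\gamma$. The pointwise bound in~\eqref{eq:old} cannot be improved in general. We will instead show that pairs for which it is nearly attained are rare.

\subsection{Differences along level sets}

The first tool is a variant of the classical fact that the Dobrushin coefficient of a Markov kernel controls its contraction of variances~\cite{DLM03}.

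\begin{lemma}\label{lem:overlap}
If \eqref{R1} holds with $\delta\le1/2$, then $\|\partial Pu\|_m^2\le8\delta\,(\|u\|^2-\|Pu\|^2)$ for all $u\in L^2_\rho$. In particular, $\|\partial f\|_m^2\le32\delta\gamma$.
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

This already yields $\err_i(\xi)\le16\delta$, uniformly in $T_i\ge2$. To reach the sharp bounds, we use that the process is also defined at times shorter than the lag time. For an integer $N\ge1$ let
\[
K=\mathcal K^{1/N},\qquad B=N(I-K),\qquad
G=(I+B)^{-1}=\frac1{N+1}\sum_{j\ge0}\Big(\frac N{N+1}\Big)^jK^j .
\]
Then $G$ is a self-adjoint Markov operator. Since $N(1-e^{-\lambda/N})\le\lambda$, we have
\begin{equation}\label{eq:slow}
\|Bf\|\le\gamma,\qquad\langle f,(I-G)f\rangle\le\gamma .
\end{equation}
We call $\psi\in L^2_\rho$ a \emph{majorant} of a measurable set $S\subset\X$ if $\psi\ge\one_S$ and $(I+B)\psi\ge0$. For example, $\psi=1$ is a majorant of $\X$. The next lemma is the source of both logarithms in our results.

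\begin{lemma}[Weak-type estimate]\label{lem:weak}
Let $\psi$ be a majorant of $S$, let $w\in L^2_\rho$ and $s>0$, and put $J=\langle\psi,|Bw|\rangle$. Assume that
\begin{enumerate}
\item[(a)] \eqref{R1} holds with $\delta\le e^{-4N}$, or
\item[(b)] \eqref{R2} holds and $s\ge112\,\eps^2Ne^{2N}J$.
\end{enumerate}
Then
\[
m\big((S\times S)\cap\{|\partial(w-Pw)|\ge s\}\big)\le\frac{CJ}{Ns}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

Without the factor $1/N$, this would essentially be Markov's inequality. The gain comes from a localized form of the filling scheme of Chacon and Ornstein~\cite{CO60,Ro71}, which we use in place of a Calder\'on--Zygmund decomposition. The idea of obtaining dimension-free weak-type bounds from an obstacle problem of this kind appears in the work of Ouyang, Spector and Stockdale~\cite{OSS26}.

We will apply Lemma~\ref{lem:weak} to piecewise linear functions of $f$. For these, $J$ is controlled by a form of Kato's inequality.

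\begin{lemma}\label{lem:kato}
Let $a\in\R$ and let $u=(f-a)_+$ or $u=(a-f)_+$. Then, for every majorant $\psi$,
\[
\|Bu\|_1\le2\int_{\{u>0\}}|Bf|\,d\rho\le2\gamma,\qquad
\langle\psi,|Bu|\rangle\le\big\langle\psi,\ u+2|Bf|\one_{\{u>0\}}\big\rangle .
\]
\end{lemma}
\begin{proof}
By symmetry, let $u=(f-a)_+$. From $Ku\ge\max\{Kf-a,0\}$ we get $Bu\le|Bf|\one_{\{u>0\}}$. Now use $|Bu|=2(Bu)_+-Bu$, together with $\langle1,Bu\rangle=0$ for the first claim and $-\langle\psi,Bu\rangle=-\langle B\psi,u\rangle\le\langle\psi,u\rangle$ for the second.
\end{proof}

\subsection{Closeness in the weighted norm}

\begin{theorem}\label{thm:L2}
Let $\xi$ satisfy \eqref{R2} with $0<\eps<1$. Then, for every $i$ with $T_i\ge2$,
\[
\err_i(\xi)\le\frac C{(1-\eps)^2}\,\min\Big\{\eps^2T_i,\ \frac{\eps}{\log T_i}\Big\}.
\]
\end{theorem}

The idea is to cut $f$ into pieces $w$ that are so small that, by~\eqref{eq:dual}, $Pw$ hardly varies along level sets. A large value of $\partial f$ then forces a large value of $\partial(w-Pw)$ for one of the pieces, which is a rare event by Lemma~\ref{lem:weak}.

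\begin{proof}
By \eqref{eq:old}, only the second bound has to be shown. Let $N=\lceil\frac17\log T_i\rceil$. Fix $s\in(0,4\eps]$ and put
\[
\sigma=s/\eps\le4,\qquad b=2\sigma^{3/4}\ge\sigma\ge s,\qquad\ell=\max\{s/4,\sigma/8\}.
\]

\emph{Step 1: The pieces.} The hat functions $\Lambda_j(y)=(b-|y-jb|)_+$, $j\in\mathbb Z$, sum to $b$. Call $\Lambda_j$ \emph{light} if $\|\Lambda_j(f)\|\le\sigma/8$, and \emph{heavy} otherwise. Since $\sum_j\Lambda_j^2\le b^2$, at most $64b^2/\sigma^2$ hats are heavy. Cover the support of each heavy hat by at most $2b/\ell+1\le17b/\sigma$ consecutive intervals $[a,a+\ell]$. To each interval associate the ramp $(y-a)_+-(y-a-\ell)_+$. There are at most $Cb^3/\sigma^3\le C\sigma^{-3/4}$ ramps. Let $\mathcal W$ be the family of the light hats and the ramps, composed with $f$.

We have $\Lambda_j(y)=(y-jb+b)_+-2(y-jb)_++(y-jb-b)_+$ and $\Lambda_{-j}(y)=\Lambda_j(-y)$. So Lemma~\ref{lem:kato} gives $\|Bw\|_1\le8\gamma$ for all $w\in\mathcal W$. For $j\ge1$ it also gives
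\[
\|B\Lambda_{\pm j}(f)\|_1\le8\int_{\{\pm f>(j-1)b\}}|Bf|\,d\rho .
\]
The sum of $\|B\Lambda_j(f)\|_1$ over all $j\in\mathbb Z$ is therefore at most
\[
8\gamma+8\int|Bf|\,(1+|f|/b)\,d\rho\le8\gamma(2+1/b).
\]
Adding the ramps, we obtain
\begin{equation}\label{eq:sumJ}
\sum_{w\in\mathcal W}\|Bw\|_1\le C\gamma\sigma^{-3/4}.
\end{equation}

\emph{Step 2: Some piece detects a large difference.} If $y'-y\ge s$, then the values of some hat at $y$ and $y'$ differ by at least $s/2$. This is clear if $(y,y')$ contains no point of $b\mathbb Z$. If it contains exactly one such point $jb$, then $\Lambda_{j-1}$ and $\Lambda_{j+1}$ change by $jb-y$ and $y'-jb$ in absolute value. If it contains two or more, then a hat with value at least $b/2$ at $y$ vanishes at $y'$.

Now consider a pair $(x,x')$ with $|\partial f|\ge s$, outside the null set on which~\eqref{eq:dual} fails for some member of $\mathcal W$. Take such a hat for the values $f(x)$ and $f(x')$. If it is light, the corresponding $w$ satisfies $|\partial w|\ge s/2$ and $|\partial Pw|\le2\eps\sigma/8=s/4$.

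If the hat is heavy, the segment between $f(x)$ and $f(x')$ meets its support in an interval of length at least $s/2$, because hats are $1$-Lipschitz. This interval either contains one of the covering intervals or lies in the union of two of them. So some ramp gives a $w$ with $|\partial w|\ge s/4$. By the second bound in~\eqref{eq:dual}, $|\partial Pw|\le\eps\ell=\max\{\eps s/4,s/8\}$. In both cases,
\begin{equation}\label{eq:detect}
|\partial(w-Pw)|\ge(1-\eps)s/8\qquad\text{for some }w\in\mathcal W .
\end{equation}

\emph{Step 3: Summation.} Let $s_0=7168\,\eps Ne^{2N}\gamma/(1-\eps)$. For $s\ge s_0$, Lemma~\ref{lem:weak}(b) applies to every $w\in\mathcal W$ with $S=\X$, $\psi=1$ and threshold $(1-\eps)s/8$. By \eqref{eq:sumJ} and~\eqref{eq:detect},
\[
m(|\partial f|\ge s)\le\frac{C\gamma}{(1-\eps)Ns}\Big(\frac\eps s\Big)^{3/4}\qquad\text{for }s_0\le s\le4\eps .
\]
Since $|\partial f|\le4\eps$, it follows that
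\[
\|\partial f\|_m^2=\int_0^{4\eps}2s\,m(|\partial f|\ge s)\,ds\le s_0^2+\frac{C\eps\gamma}{(1-\eps)N}\le\frac{C\eps\gamma}{(1-\eps)^2N}.
\]
The last step uses $N^3e^{4N}\le e^{7N}\le e^7/\gamma$. Lemma~\ref{lem:ritz} and~\eqref{eq:pair} complete the proof.
\end{proof}

\begin{remark}
Consider a family of systems with a \emph{fixed} tolerance $\eps<1$ and with $T_i\to\infty$. Then $\hat t_i/t_i\to1$. In particular, if $t_i$ follows an Eyring--Kramers law, then $\hat t_i$ follows the same law, prefactor included. The range $\eps<1$ cannot be enlarged in~\eqref{R2}. For the symmetric two-state jump process, a constant $\xi$ satisfies~\eqref{R2} with $\eps=1$ and has $\err_1(\xi)=1$ for every $T_1$.
\end{remark}

\subsection{Closeness in total variation}

\begin{theorem}\label{thm:L1}
Let $\xi$ satisfy \eqref{R1} with $0<\delta<1$. Then, for every $i$ with $T_i\ge2$,
\[
\err_i(\xi)\le\frac{C\delta}{\log(1/\delta)} .
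\]
\end{theorem}

Light hats are of no use here, because a small norm $\|w\|$ no longer controls $\partial Pw$ pointwise. We use majorants instead to make the contributions of different thresholds $s$ summable, in the manner of the Marcinkiewicz interpolation theorem.

\begin{proof}
Since $\err_i\le1$, we may assume $\delta\le e^{-4}$. Let $N=\lfloor\frac14\log(1/\delta)\rfloor$, so that Lemma~\ref{lem:weak}(a) applies. Draw $U$ from $\rho$, and then $U'$ from the Markov kernel $G$ started at $U$. Put
\[
Y=f(U')-f(U),\qquad v(x)=\E[Y^2\mid U=x],
\]
and $\Theta(x,x')=|\partial f(x,x')|^2+2v(x)+2v(x')$. By~\eqref{eq:slow}, $\E Y^2\le2\gamma$. With Lemma~\ref{lem:overlap} this gives $\int\Theta\,dm\le9\gamma$.

Fix $s>0$ and let $b=s/(12\delta)$. For $a\in b\mathbb Z$ define
\begin{gather*}
S_a=\{|f-a|\le b,\ v\le b^2/2\},\qquad W_a=\{|f-a|\le2b\},\qquad\psi_a=2G\one_{W_a},\\
u_a=(f-a-3b)_+-(a-3b-f)_+ .
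\end{gather*}
By Chebyshev's inequality, $G\one_{W_a}\ge1/2$ on $S_a$. Hence $\psi_a$ is a majorant of $S_a$.

Consider a pair with $|\partial Pf|\ge s$ and $\Theta\le b^2$. Both points lie in $S_a$, where $a$ is a grid point nearest to the midpoint of $f(x)$ and $f(x')$. Thus $\partial u_a=0$. Since $\osc(f-u_a)\le6b$, \eqref{eq:dual} gives $|\partial P(f-u_a)|\le s/2$, and therefore $|\partial(u_a-Pu_a)|\ge s/2$. By Lemma~\ref{lem:weak},
\begin{equation}\label{eq:L1tail}
m(|\partial Pf|\ge s)\le m(\Theta>b^2)+\frac C{Ns}\sum_{a\in b\mathbb Z}\langle\psi_a,|Bu_a|\rangle .
\end{equation}
If $U\in W_a$ and $u_a(U')\ne0$, then $|Y|>b$ and $|u_a(U')|\le|Y|$. So Lemma~\ref{lem:kato} and the self-adjointness of $G$ yield
\[
\langle\psi_a,|Bu_a|\rangle\le2\,\E\Big[\one_{W_a}(U)\,\one_{\{|Y|>b\}}\big(|Y|+2|Bf(U')|\big)\Big].
\]
Every point lies in at most five of the sets $W_a$. We multiply~\eqref{eq:L1tail} by $2s$ and integrate over $s>0$, noting that $|Y|>b$ means $s<12\delta|Y|$. The result is
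\[
\|\partial Pf\|_m^2\le144\delta^2\int\Theta\,dm+\frac{C\delta}N\,\E\big[Y^2+2|Y|\,|Bf(U')|\big]\le C\gamma\Big(\delta^2+\frac\delta N\Big).
\]
This holds for every unit vector $f\in E_i$, and $P^{-1}$ has norm at most $2$ on $E_i$. Since $\delta\le1/N$ and $N\ge\frac18\log(1/\delta)$, Lemma~\ref{lem:ritz} gives the claim.
\end{proof}

\subsection{Kernel-based reaction coordinates}

Let $k$ be a continuous positive semidefinite kernel on $\X$ with reproducing kernel Hilbert space $\HH$, and let $\mu(p)=\int k(x,\cdot)p(x)\,dx$. The contraction and the expansion of $\mu$ are
\[
\mathscr C=\sup_{p\ne q\in\widetilde\M}\frac{\|p-q\|_{L^2_{1/\rho}}}{\|\mu(p)-\mu(q)\|_\HH},\qquad
\mathscr E=\sup_{p\ne q\in\widetilde\M}\frac{\|\mu(p)-\mu(q)\|_\HH}{\|p-q\|_{L^2_{1/\rho}}},
\]
and its \emph{distortion} is $\mathscr D=\mathscr C\mathscr E$. This is the quantity that is estimated from test points in~\cite[Section~4.2]{BKH21}. Given a transition manifold $\M$, let $\xi_k(x)$ be a measurably chosen point $p\in\M$ that minimizes $\|\mu(p)-\mu(p^\tau_x)\|_\HH$.

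\begin{corollary}\label{cor:kernel}
Let $\M$ have tolerance $\eps$, and let $\mathscr D\eps\le1/2$. Then, for every $i$ with $T_i\ge2$,
\[
\err_i(\xi_k)\le C\min\big\{(\mathscr D\eps)^2T_i,\ \mathscr D\eps/\log T_i\big\}.
\]
\end{corollary}
\begin{proof}
By minimality, $\|\mu(\xi_k(x))-\mu(p_x^\tau)\|_\HH\le\|\mu(\xi_\M(x))-\mu(p^\tau_x)\|_\HH\le\mathscr E\eps$. So $\xi_k(x)$ is within $\mathscr D\eps$ of $p^\tau_x$, and Theorem~\ref{thm:L2} applies with $\mathscr D\eps$ in place of $\eps$.
\end{proof}

\begin{remark}
The contraction bound in~\cite[Section~3.2.3]{BKH21} has two steps. A regularity assumption first gives $\|\mu(p)-\mu(q)\|_\HH\ge\eta\|p-q\|_{L^2}$ on $\M$ for some $\eta>0$. A further assumption on the dynamics is then used to pass to $L^2_{1/\rho}$. To bound the time scale error, the second step can be omitted. Indeed, the images of $\xi_k(x)$ and $\xi_\M(x)$ are within $2\mathscr E\eps$ of each other in $\HH$, so
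\[
\|\xi_k(x)-p^\tau_x\|_{L^1}\le\delta:=\big(1+2\mathscr E|\X|^{1/2}/\eta\big)\eps .
\]
Theorem~\ref{thm:L1} applies whenever $\delta<1$.
\end{remark}

\section{Examples attaining the bounds}\label{sec:examples}

\subsection{A double-well potential}\label{sec:well}

Consider the overdamped Langevin dynamics
\begin{equation}\label{eq:sde}
dX_t=-V'(X_t)\,dt+\sqrt2\,dW_t,\qquad V(x)=-2\log\cosh x,
\end{equation}
on $\X=[-R,R]$ with reflecting boundary. The barrier is at $0$ and the wells are at $\pm R$. The drift $2\tanh x$ is a classical exactly solvable one~\cite{Be81}. We have $\rho=Z^{-1}\cosh^2$ with $Z\sim e^{2R}/4$, and $Au=-(\rho u')'/\rho$. Let $M(x)=\rho([|x|,R])$.

\begin{lemma}\label{lem:well}
The following hold for large $R$, with limits taken as $R\to\infty$.
\begin{enumerate}
\item[(i)] The eigenvalues of $A$ in $[0,1)$ are $0$ and a simple eigenvalue $\lambda\sim8e^{-2R}\sim2/Z$.
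\item[(ii)] The normalized increasing eigenfunction $f$ for $\lambda$ satisfies $\sup_\X|f-\tanh|\to0$, and all its derivatives converge on bounded sets. Moreover, $\rho f'=(1+o(1))\lambda M$ uniformly on $\X$. In particular, $f'\le8e^{-2|x|}$ on $\X$, and $f'\ge ce^{-2|x|}$ for $|x|\le R-1$.
\item[(iii)] If $\tau\ge4R$ and $u$ is a unit vector orthogonal to $1$ and $f$, then $|(Pu)'|\le Ce^{-R}f'$ on $\X$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\begin{theorem}\label{thm:well}
For all $\eps\in(0,1)$ and $T\ge2$, there are $R$, $\tau$ and a one-dimensional transition manifold $\M$ of~\eqref{eq:sde} with tolerance $\eps$ such that $T_1=T$ and
\[
\err_1(\xi_\M)\ge c\min\{\eps^2T,\ \eps/\log T\}.
\]
\end{theorem}

\begin{proof}
With a large absolute constant $C_0$, define $R$, $\tau$ and $a$ by
\begin{equation}\label{eq:param}
e^{2R}=C_0\max\{1/\eps,\ T\log T\},\qquad\tau=\frac1{T\lambda},\qquad e^{-2a}=\frac\eps8 .
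\end{equation}
Then $R$ is large and $1<a\le R-3$. Since $y/\log y$ increases for $y\ge e$, we have $e^{2R}/(2R)\ge C_0T/(2+2\log C_0)$, and thus $\tau\ge4R$. Also $T_1=T$ and $\theta_1-\theta_2\ge e^{-1/2}-e^{-\tau}\ge1/2$.

Put $h_x=p^\tau_x/\rho$, so that $\langle h_x,u\rangle=Pu(x)$. By Lemma~\ref{lem:well}(iii),
\begin{equation}\label{eq:cone}
h_x-h_y=\theta_1\big(f(x)-f(y)\big)f+r_{xy},\qquad r_{xy}\perp f,\quad\|r_{xy}\|\le Ce^{-R}|f(x)-f(y)| .
\end{equation}
Hence $x\mapsto p_x^\tau$ is continuous and injective, and $\M=\{p^\tau_x\mid-R\le x\le a\}$ is an arc. For $x>a$,
\[
\|h_x-h_a\|\le2\big(f(R)-f(a)\big)\le8e^{-2a}=\eps ,
\]
so $\M$ has tolerance $\eps$. For $y<a<x$, \eqref{eq:cone} gives $\langle h_x-h_a,h_a-h_y\rangle>0$, and therefore $\|h_x-h_y\|>\|h_x-h_a\|$. This shows that $\xi_\M$ is constant on $[a,R]$.

On $[a,a+1]$ we have $f'\ge c\eps$ and $\rho\ge c\lambda/\eps$. Consequently,
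\begin{equation}\label{eq:loss}
\|\Pi^\perp f\|^2\ge\min_{z\in\R}\int_a^{a+1}(f-z)^2\rho\,dx\ge c\eps\lambda .
\end{equation}
As $T\eps\lambda=\eps/\tau\le1$, Lemma~\ref{lem:ritz} gives $\err_1(\xi_\M)\ge c\eps T\lambda\ge c\eps Te^{-2R}$. By~\eqref{eq:param}, this is the claim.
\end{proof}

\subsection{A branching transition pathway}\label{sec:tripod}

In the preceding example, a longer arc would have been a better transition manifold. We now modify the system so that no connected manifold avoids the error. Form a \emph{tripod} of three segments in the plane: a \emph{stem} $[a,R]$ and two \emph{branches}, each a copy of $[-R,a]$, all joined at $a$. Put the density $\rho$ on the stem and $\rho/2$ on each branch. Consider the diffusion whose Dirichlet form is the integral of $|u'|^2$ against this density, defined on continuous, piecewise $H^1$ functions. On each segment it follows~\eqref{eq:sde}.

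Functions that are even under the exchange of the branches evolve as on $[-R,R]$. Odd functions vanish on the stem and evolve as on $[-R,a]$ with a Dirichlet condition at $a$. Their lowest eigenvalue $\lambda'$ is smaller than $\lambda$, because $a>0$ and $\lambda$ is the lowest eigenvalue on $[-R,0]$ with a Dirichlet condition at $0$. By~\eqref{eq:ground} in the appendix, an odd eigenfunction with eigenvalue $1-\kappa^2<1$ is a multiple of
\begin{equation}\label{eq:odd}
g(x)=\pm\frac{\sinh(\kappa(a-x))}{\cosh a\,\cosh x},
\end{equation}
where the sign indicates the branch. Two such functions cannot be orthogonal, so $\lambda'$ is the only odd eigenvalue below $1$. From now on $g$ denotes~\eqref{eq:odd} with $\kappa^2=1-\lambda'$. We conclude that $\varphi_1=g/\|g\|$, $\varphi_2=f$ and $\theta_3\le e^{-\tau}$.

\begin{theorem}\label{thm:tripod}
Let $\eps\in(0,1/2]$ and $T\ge2$, and choose the parameters as in~\eqref{eq:param}. Then the diffusion on the tripod has $T_2=T$ and possesses a connected one-dimensional transition manifold with tolerance $\eps$. Every such manifold $\M$ satisfies
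\[
\err_2(\xi_\M)\ge c\min\{\eps^2T,\ \eps/\log T\}.
\]
\end{theorem}

\begin{proof}
The functions $f$ and $g$ separate points, so the continuous map $x\mapsto p^\tau_x$ is a homeomorphism of the tripod onto $\widetilde\M$. Let $\M_0$ be the image of the two branches, which is an arc. The even part of $h_x$ is the function $h_x$ of Section~\ref{sec:well}, and its odd part vanishes for $x$ on the stem. Thus, for $x$ on the stem, $p_a^\tau$ is the unique point of $\M_0$ nearest to $p_x^\tau$, at distance at most $\eps$. So $\M_0$ has tolerance $\eps$.

Let $\M$ be any connected one-dimensional transition manifold with tolerance $\eps$. Since $\varphi_1$ is odd and normalized, there is an $x$ with $\varphi_1(x)\ge1$. Every $y$ with $\varphi_1(y)\le0$ satisfies $\|h_x-h_y\|\ge\theta_1>1/2\ge\eps$. By this and the symmetric statement, $\M$ contains a point other than $p_a^\tau$ from each branch, and hence the arc that joins these two points through $p^\tau_a$. If $\M$ contained a second point of the stem, it would contain a neighborhood of the junction, which is impossible for a one-dimensional manifold. Therefore $p_a^\tau\in\M\subset\M_0$, and $\xi_\M$ is constant on the stem. So~\eqref{eq:loss} holds, and Lemma~\ref{lem:ritz} with $i=2$ finishes the proof as before.
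\end{proof}

\subsection{A distorting kernel}

\begin{theorem}\label{thm:kernel}
Let $D\ge1$ and $0<\eps\le1/(2D)$. For all sufficiently large $T$, depending on $D$ and $\eps$, there are a diffusion on a tripod, a lag time with $T_2=T$, a one-dimensional transition manifold with tolerance $\eps$, and a characteristic kernel $k$ of distortion $\mathscr D\le CD$ such that
\[
\err_2(\xi_k)\ge cD\eps/\log T .
\]
\end{theorem}

\begin{proof}
Keep $e^{-2a}=\eps/8$, take $\tau=4R$, and let $R\to\infty$. Then $T_2=1/(4R\lambda)$ takes all large values, $\log T_2\sim2R$, and $\theta_1,\theta_2\to1$. As above, $\M_0$ has tolerance $\eps$.

\emph{The kernel.} Let $\Phi=(f-f(a),g)^\top$ and $z(x)=|\tanh x-\tanh a|$. In~\eqref{eq:odd} we have $1-\kappa\le\lambda$, so replacing $\kappa$ by $1$ changes $g$ by $O(R\lambda)$. Together with Lemma~\ref{lem:well}(ii), this shows that $\Phi$ and $P\Phi$ converge to
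\[
(z,0)^\top\ \text{on the stem},\qquad(-z,\pm z)^\top\ \text{on the branches}.
\]
The convergence is uniform, and holds with all derivatives on bounded parts of each segment. Also $\|g\|^2\to(1+\tanh a)^2/2\in[1/2,2]$. Define
\[
k(x,y)=\big(L\Phi(x)\big)^\top L\Phi(y),\qquad L=\begin{pmatrix}D&D+1\\D&D\end{pmatrix}.
\]
Then $\|\mu(p_x^\tau)-\mu(p_y^\tau)\|_\HH=|L(P\Phi(x)-P\Phi(y))|$, with $\|L\|\le CD$ and $\|L^{-1}\|\le C$.

\emph{The distortion.} The norm of the component of $h_x-h_y$ in $\operatorname{span}\{f,g\}$ is comparable to $|P\Phi(x)-P\Phi(y)|$ and to $|\Phi(x)-\Phi(y)|$. Hence $\mathscr E\le CD$.

For the remaining component, note that Lemma~\ref{lem:well}(iii) also holds for odd unit vectors $u\perp g$, with the same proof. Indeed, $APu$ vanishes at $a$, and one integrates from $-R$, using $\rho([-R,x])\le CM(x)$ for $x\le a$. So the remaining component has norm at most $Ce^{-R}$ times the variation of $f$ along the path from $x$ to $y$. This variation equals $|f(x)-f(y)|$ unless $x$ and $y$ lie on different branches. In that case it is at most $2|g(x)-g(y)|$, because $(f(a)-f)/|g|\to1$ uniformly on the branches, by $C^1$ convergence near $a$ and uniform convergence elsewhere. Thus $\mathscr C\le C$ and $\mathscr D\le CD$.

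\emph{The projection.} In the limit, $LP\Phi$ maps the stem to the points $z\,(D,D)$, and the two branches to the points $z\,(1,0)$ and $-z\,(2D+1,2D)$. Let $x\in I=[a+1,a+2]$, so that $c\eps\le z(x)\le\eps/4$. In the limit, the unique nearest point of the branches is the point $y_\infty(x)$ on the first branch with
\[
z(y_\infty(x))=Dz(x)\le1/8,
\]
and the squared distance has a nondegenerate minimum there. By uniform convergence, the minimizers for finite $R$ approach $y_\infty(x)$ uniformly on $I$. By local $C^2$ convergence and the implicit function theorem, for large $R$ there is a single minimizer $y_R(x)$, and $y_R\to y_\infty$ in $C^1(I)$.

Write $\asymp$ for equality up to absolute constant factors. On $I$ we have $\cosh^2x\asymp1/\eps$, $y_\infty>0$ and $1-\tanh y_\infty\asymp D\eps$. Hence
\[
\cosh^2y_\infty\asymp\frac1{D\eps},\qquad|y_\infty'|=\frac{D\cosh^2y_\infty}{\cosh^2x}\asymp1,\qquad\tanh x-\tanh y_\infty\asymp D\eps .
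\]
Every function $w$ of $\xi_k$ takes the same value at $x$ and at $y=y_R(x)$. Integrating over $I$ and $y_R(I)$, we find for large $R$ that
\begin{align*}
\|f-w\|^2&\ge\int_I\Big[(f(x)-w(x))^2\rho(x)+\tfrac12(f(y)-w(x))^2\rho(y)\,|y_R'(x)|\Big]dx\\
&\ge c\,(D\eps)^2\,\frac{\lambda}{D\eps}.
\end{align*}
So $\|\Pi^\perp f\|^2\ge cD\eps\lambda$, and Lemma~\ref{lem:ritz} gives $\err_2(\xi_k)\ge cD\eps/\tau\ge cD\eps/\log T_2$.

Finally, we make $k$ characteristic by adding $\omega_R\,e^{-|x-y|^2}$, where $0<\omega_R\le1$ and $|x-y|$ is the distance in the plane. This adds to the squared $\HH$-distance a nonnegative term of size at most $\omega_R\|h_x-h_y\|^2$, which is smooth on each product of segments. If $\omega_R$ tends to zero fast enough, this term tends to zero in $C^2$, and all the steps above remain valid.
\end{proof}

\subsection{A three-state process}

\begin{theorem}\label{thm:three}
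For all $\delta\in(0,1/2]$ and $T\ge2$, there are a reversible jump process on three states, with $\tau=1$ and $T_1=T$, and a zero-dimensional $L^1$ transition manifold $\M$ with tolerance $\delta$ such that
\[
\err_1(\xi_\M)\ge\frac{\delta}{32\log(4/\delta)} .
\]
\end{theorem}

\begin{proof}
Let $\gamma=1/T$, $q=\delta/4$ and $\alpha=\log(1/q)$. States $1$ and $3$ jump to state $2$ at rate $\gamma$. State $2$ jumps to $1$ at rate $\alpha(1-q)$ and to $3$ at rate $\alpha q$. The invariant distribution is proportional to $(1-q,\gamma/\alpha,q)$. The eigenvalues of $A$ are $0$, $\gamma$ and $\alpha+\gamma$, and $f=(-q,0,1-q)$ is an eigenfunction for $\gamma$.

Let $d=p_2^\tau-p_1^\tau$. Merging the states $1$ and $3$ gives a two-state Markov process, so $d(2)=e^{-\alpha-\gamma}$. From $\one_{\{3\}}=f+q(1-\one_{\{2\}})$ we get $d(3)=qe^{-\gamma}-qd(2)$. Both numbers lie in $[0,q]$, so $\|d\|_{L^1}\le4q=\delta$. On the other hand, testing with $f$ shows that $\|p^\tau_2-p_3^\tau\|_{L^1}\ge2(1-q)e^{-\gamma}>1$. Thus $\M=\{p_1^\tau,p_3^\tau\}$ has tolerance $\delta$, and $\xi_\M$ has the level sets $\{1,2\}$ and $\{3\}$. A direct computation gives
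\[
\|\Pi^\perp\varphi_1\|^2=\frac{q\gamma/\alpha}{1-q+\gamma/\alpha}\ge\frac{q\gamma}{2\alpha},\qquad
\theta_1-\theta_2=e^{-\gamma}(1-q)\ge\frac12 .
\]
By Lemma~\ref{lem:ritz}, $\err_1(\xi_\M)\ge q/(8\alpha)$.
\end{proof}

\begin{remark}
For $T=1/\eps$ and $\eps\le1/2$, Theorem~\ref{thm:well} gives an error of order $\eps/\log(1/\eps)$. So, for bounds that are uniform in $T\ge2$, the two norms have the same strength. Uniformity in the starting point, on the other hand, is essential. In the three-state process, the $\rho$-average of $\|p_x^\tau-p_1^\tau\|_{L^1}$ is at most $2\delta$, but the constant RC that belongs to $\M=\{p^\tau_1\}$ has error $1$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

We have determined, up to absolute constants and for tolerances up to $1/2$, the worst-case relative error that a transition manifold causes in the slow time scales of a reversible continuous-time process. The tolerance does not have to shrink as the events become rarer. In $L^2_{1/\rho}$ the error even decreases with the time scale separation, though only logarithmically. For large separations, the distortion of a kernel embedding multiplies the worst-case error, which gives a precise meaning to its interpretation as a condition number in~\cite{BKH21}.

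Several questions remain. We have not optimized the constants or the dependence on $1-\eps$. The kernel of Theorem~\ref{thm:kernel} is tailored to the system, and standard kernels may behave better than their distortion suggests. The example of Theorem~\ref{thm:three} is a jump process, and we have not shown that diffusions attain the $L^1$ bound for every $T$. Finally, our proofs rely on self-adjointness, so the case of underdamped Langevin dynamics is open.

\appendix
\section{Proofs of the auxiliary lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ritz}]
Put $\gamma=1/T_i$ and $\Delta=\log(\theta_i/\hat\theta_i)$, so that $\err_i(\xi)=\Delta/(\gamma+\Delta)$ if $\hat\theta_i>0$.

Let $q$ be the maximum in the upper bound. We may assume $q<1$. The operators $\Pi P\Pi$ and $P^{1/2}\Pi P^{1/2}$ have the same nonzero eigenvalues, and $\|\Pi P^{1/2}u\|^2\ge(1-q)\theta_i$ for all unit vectors $u\in E_i$. By the min-max principle, $\hat\theta_i\ge(1-q)\theta_i$. Hence $\Delta\le q/(1-q)$ and
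\[
\err_i(\xi)\le\frac q{\gamma(1-q)+q}\le\frac q\gamma .
\]

For the lower bound we may assume $\hat\theta_i>0$. The span of the first $i+1$ eigenfunctions of $\Pi P\Pi$ then lies in the range of $\Pi$, and it contains a unit vector $u$ orthogonal to $\varphi_0,\dots,\varphi_{i-1}$. Since $\langle u,\varphi_i\rangle^2\le1-\|\Pi^\perp\varphi_i\|^2$,
\[
\hat\theta_i\le\langle u,Pu\rangle\le\theta_i-(\theta_i-\theta_{i+1})\|\Pi^\perp\varphi_i\|^2 .
\]
Now use $\Delta\ge\theta_i-\hat\theta_i$ and $\Delta/(\gamma+\Delta)\ge\frac12\min\{1,\Delta/\gamma\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $\xi(x)=\xi(x')$ and $d=\frac12\|p_x^\tau-p_{x'}^\tau\|_{L^1}\le\delta$. There are probability densities $\nu_0,\nu_1,\nu_2$ with
\[
p_x^\tau=(1-d)\nu_0+d\nu_1,\qquad p_{x'}^\tau=(1-d)\nu_0+d\nu_2 .
\]
Let $u_j$ be the mean of $u$ under $\nu_j$, and let $v=P(u^2)-(Pu)^2$, which is finite almost everywhere. By the law of total variance, $v(x)\ge d(1-d)(u_1-u_0)^2$ and $v(x')\ge d(1-d)(u_2-u_0)^2$. Therefore
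\[
|\partial Pu(x,x')|^2=d^2(u_1-u_2)^2\le\frac{2d}{1-d}\big(v(x)+v(x')\big)\le4\delta\big(v(x)+v(x')\big).
\]
Integration with respect to $m$ gives the first claim. For the second, write $f=Pu$ with $u\in E_i$ and note that $\|u\|^2-\|Pu\|^2\le e^{2\gamma}-1\le4\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
We first show that for every $F\in L^2_\rho$ and $h>0$ there is an $\tilde F$ with
\begin{equation}\label{eq:fill}
|\tilde F|\le h,\qquad\|\tilde F\|_1\le\langle\psi,|F|\rangle,\qquad\rho\big(S\cap\{GF\ne G\tilde F\}\big)\le\langle\psi,|F|\rangle/h .
\end{equation}
Let $F\ge0$. The map $u\mapsto(N+1)^{-1}(F+NKu-h\one_S)_+$ is a strict contraction of $L^2_\rho$. Let $u\ge0$ be its fixed point, and put
\[
\tilde F=F-(I+B)u=\min\{F+NKu,\ h\one_S\}.
\]
Then $0\le\tilde F\le h\one_S$, and
\[
\|\tilde F\|_1\le\langle\psi,\tilde F\rangle=\langle\psi,F\rangle-\langle(I+B)\psi,u\rangle\le\langle\psi,F\rangle .
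\]
Moreover, $GF-G\tilde F=u$, and $\tilde F=h$ on $S\cap\{u>0\}$. This proves~\eqref{eq:fill} for $F\ge0$. For general $F$, treat the positive and negative parts separately and subtract the results.

Next, $I-P=HB$ with $H=\frac1N\sum_{j=0}^{N-1}K^j$. Hence
\[
w-Pw=GF,\qquad F=(H+I-P)Bw .
\]
The majorant satisfies $K\psi\le(1+1/N)\psi$, so $K^j\psi\le e\psi$ for $j\le N$. It follows that $\langle\psi,|F|\rangle\le(2e+1)J\le7J$. Apply~\eqref{eq:fill} with $h=Ns$. Then $\|\tilde F\|^2\le7NsJ$, and $\partial(w-Pw)=\partial G\tilde F$ on $S\times S$ outside a set of $m$-measure at most $14J/(Ns)$.

Split $G\tilde F=v_{\rm lo}+v_{\rm hi}$ according to the spectral subspaces $\{A\le N\}$ and $\{A>N\}$. On the second one, $B\ge N(1-e^{-1})\ge N/2$. So~\eqref{eq:pair} gives
\[
\|\partial v_{\rm hi}\|_m^2\le8N^{-2}\|\tilde F\|^2\le56\,sJ/N .
\]
By Chebyshev's inequality, $m(|\partial v_{\rm hi}|\ge s/2)\le224J/(Ns)$.

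The other part can be written as $v_{\rm lo}=Pz$ with $\|z\|^2\le e^{2N}\|\tilde F\|^2\le7Ne^{2N}sJ$. In case~(a), Lemma~\ref{lem:overlap} gives
\[
\|\partial v_{\rm lo}\|_m^2\le56Ne^{-2N}sJ\le56\,sJ/N,
\]
and Chebyshev's inequality applies again. In case~(b), \eqref{eq:dual} gives $|\partial v_{\rm lo}|^2\le28\eps^2Ne^{2N}sJ\le s^2/4$ almost everywhere. Adding the measures of the exceptional sets proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
(i) Differentiation shows that
\begin{equation}\label{eq:ground}
A(u/\cosh)=(u-u'')/\cosh .
\end{equation}
The reflecting boundary condition for $u/\cosh$ reads $u'(\pm R)=\pm\tanh(R)\,u(\pm R)$. Eigenfunctions can be taken even or odd. For an eigenvalue $1-\kappa^2$ with $0<\kappa\le1$, this leaves $u=\cosh(\kappa x)$ and $u=\sinh(\kappa x)$. The first choice requires $\kappa\tanh(\kappa R)=\tanh R$, that is, $\kappa=1$. The second requires
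\[
\kappa=\tanh(R)\tanh(\kappa R).
\]
The right-hand side is strictly concave in $\kappa>0$, vanishes at $0$, is less than $1$, and for large $R$ exceeds $1/2$ at $\kappa=1/2$. So there is exactly one positive solution, and it lies in $(1/2,1)$. The equation first gives $1-\kappa=O(e^{-R})$, and then $1-\kappa\sim4e^{-2R}$. Hence $\lambda=1-\kappa^2\sim8e^{-2R}$.

(ii) We have $|\sinh(\kappa x)/\cosh x-\tanh x|\le(1-\kappa)R\to0$ and $\|\tanh\|^2=1-2R/Z\to1$. So $f$ equals $\sinh(\kappa x)/\cosh x$ times a constant that tends to $1$, and the convergence statements follow. Integrating $(\rho f')'=-\lambda f\rho$ gives
\[
\rho(x)f'(x)=\lambda\int_{|x|}^Rf\rho\,dy .
\]
In particular, $f$ is increasing. Its $\rho$-mean over $[|x|,R]$ therefore lies between its $\rho$-mean over $[0,R]$ and $f(R)$, both of which tend to $1$. This proves $\rho f'=(1+o(1))\lambda M$, that is, $f'=(2+o(1))M/\cosh^2$. The two bounds follow from $M\le1/2$ and $M(R-1)\to(1-e^{-2})/2$.

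(iii) Let $v=Pu$. By (i), $u$ lies in the spectral subspace $\{A\ge1\}$, so $\|A^{3/2}v\|\le e^{-\tau}$. The function $Av$ is continuous and has mean zero, so it vanishes somewhere. By the Cauchy--Schwarz inequality,
\[
\sup|Av|\le\int|(Av)'|\,dx\le\Big(\int\rho^{-1}dx\Big)^{1/2}\|A^{3/2}v\|\le\sqrt{2Z}\,e^{-\tau}.
\]
Integrating $(\rho v')'=-\rho Av$ from the nearer endpoint gives $|\rho v'|\le M\sup|Av|$. With (ii), we obtain
\[
|v'|\le C\lambda^{-1}\sqrt Z\,e^{-\tau}f'\le Ce^{3R-\tau}f'\le Ce^{-R}f'.\qedhere
\]
\end{proof}

\end{document}
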